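# The Speed of the Thermodynamic Limit for Mean-Field Spin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $N$ quantum spins interact through the mean-field average of a fixed $p$-body term of norm at most one, then the pressure $\alpha_N$ and its thermodynamic limit $\alpha$ satisfy
$$0\le \alpha_N-\alpha\le e^{C_p(1+\beta)}\,\frac{\ln N}{N},$$
whatever the dimension of the spins and the one-body field. At low temperature we show that neither the logarithm nor the exponential growth in $\beta$ can be removed. For classical spins we find the worst case at low temperature up to universal constants, and the coefficient of $\ln N/N$ is only of order $p^2\beta^2$. The same estimates control the relative entropy between the Boltzmann-Gibbs state of a system and the product of those of two subsystems. The quantum bound follows from a de Finetti theorem in trace norm in which entropy replaces the dimension.

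## 1 Introduction

After the work of Guerra and Toninelli on spin glasses [GT], Bianchi, Contucci and Giardinà [BCG] obtained the thermodynamic limit of mean-field models from the condition $\omega_N(H_N)\ge\omega_N(H_{N_1}+H_{N_2})$. They read it as saying that the equilibrium state of the whole system approximates those of its parts. For interactions summed over distinct sites they verify it, as an equality, by permutation symmetry alone. That argument never sees the single spin, which may be continuous, or quantum of any dimension. In this paper we ask whether the *quality* of the approximation, and with it the speed of the limit, is also independent of the single spin. For bounded non-random interactions the answer is yes, but the cost is very different in the classical and the quantum case. At low temperature, the size needed to bring every model within a small fixed distance of its limiting free energy is linear in $\beta$ for classical spins and exponential in $\beta$ for quantum spins.

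The value of the limit is known in great generality [FSV, RW, ES]. Finer asymptotics are available for a given classical model under assumptions on the maximizers [Bo, BZ], or for repulsive interactions [DGR]. The general classical estimates of [JKR, El] allow inhomogeneous couplings, but depend on the number of spin values or on the spectrum of the interaction. For quantum spins the usual tool is a finite de Finetti theorem. Its error in trace norm necessarily grows with the dimension [CKMR], and the optimal growth was found in [JWX]. Better dependence on the dimension is known in weaker norms [BH, JWX], which do not control a general bounded interaction. To our knowledge, not even the uniformity of the convergence in the dimension was known for quantum spins.

We start from the idea of reducing correlations by conditioning on a few sites [RT, BH, JKR, BGK]. For quantum spins this controls only product observables. The new step is to show that the remaining correlations are expensive in entropy. It rests on the noncommutative little Grothendieck inequality [Pi, Haa]; inequalities of this family were brought to the study of local measurements in [RV]. The lower bounds come from the breaking of a continuous symmetry.

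## 2 Definitions and Results

Fix an integer $p\ge2$.

- A *quantum model* consists of a finite-dimensional Hilbert space $\mathcal K$, a positive definite density matrix $\rho$, and a self-adjoint permutation invariant operator $W$ on $\mathcal K^{\otimes p}$ with $\|W\|\le1$.
- A *classical model* consists of a Polish space $\Sigma$, a Borel probability measure $\rho$, and a symmetric Borel function $W:\Sigma^p\to[-1,1]$.

The state $\rho$ carries the one-body field, on which we impose no bound. For $N\ge p$ the Hamiltonian is
$$H_N=-N\binom Np^{-1}\sum_{i_1<\dots<i_p}W_{i_1\dots i_p}.\tag{1}$$

**Definition 1.** For $\beta>0$ the partition function is
$$Z_N=\operatorname{Tr}e^{\ln\rho^{\otimes N}-\beta H_N}\qquad\text{or}\qquad Z_N=\int e^{-\beta H_N}d\rho^{\otimes N},$$
and $\omega_N$ is the corresponding Boltzmann-Gibbs state. With $D$ the relative entropy, we set
$$\alpha_N=-\beta f_N=\frac1N\ln Z_N,\qquad \alpha=-\beta f=\sup_\nu\big[\beta\,\nu^{\otimes p}(W)-D(\nu\|\rho)\big],\tag{2}$$
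where $\nu$ runs over one-site states. The *finite-size correction* is $R_N=N(\alpha_N-\alpha)$.

We identify quantum states with density matrices. We write $\omega^{(k)}$ for the $k$-site marginal of a permutation invariant state, $S$ for the von Neumann entropy, and $\|\cdot\|_1$ for the trace norm or its classical analogue. We use freely Pinsker's inequality $\|\omega-\tau\|_1^2\le2D(\omega\|\tau)$, data processing and strong subadditivity [OP].

Every state $\tau$ of finite relative entropy satisfies the Gibbs identity
$$\ln Z_N=-\beta\tau(H_N)-D(\tau\|\rho^{\otimes N})+D(\tau\|\omega_N).\tag{3}$$
Product states give $\alpha_N\ge\alpha$. Since also $\alpha_N\le\beta$ and $\alpha\ge-\beta$, we have $0\le R_N\le2\beta N$.

**Remark 1.** Let $N=N_1+N_2$ with $N_1,N_2\ge p$. By symmetry $\omega_N(H_N)=\omega_N(H_{N_1}+H_{N_2})$, as in Corollary 2 of [BCG]. Writing (3) for $H_{N_1}+H_{N_2}$ with $\tau=\omega_N$, we obtain
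$$D(\omega_N\|\omega_{N_1}\otimes\omega_{N_2})=R_{N_1}+R_{N_2}-R_N.\tag{4}$$
Our question is therefore about the size of $R_N$.

Below, $c,\beta_0>0$ are universal constants.

**THEOREM 1.** *There is a constant $C_p$, depending only on $p$, such that every quantum model satisfies*
$$\alpha_N-\alpha\le\min\Big\{2\beta,\ e^{C_p(1+\beta)}\frac{\ln N}N\Big\}\tag{5}$$
*for all $\beta>0$ and $N\ge p$. Conversely, for each $p\ge2$ and $\beta\ge\beta_0$ there is a quantum model such that, for all $N\ge p$,*
$$\alpha_N-\alpha\ge c\min\Big\{\beta,\ e^{c\beta}\frac{\ln N}N\Big\}.\tag{6}$$

**THEOREM 2.** *Let $r=p-1$. Every classical model satisfies*
$$R_N\le2r\beta+2r^2\beta^2\ln\Big(1+\frac N{r^2\beta}\Big)\tag{7}$$
*for all $\beta>0$ and $N\ge p$. Conversely, for each $p\ge2$ and $\beta\ge\beta_0$ there is a classical model such that, for all $N\ge p$,*
$$R_N\ge c\,r^2\beta^2\ln\Big(1+\frac N{r^2\beta}\Big).\tag{8}$$

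For $\beta\ge1$ the first term in (7) is at most twice the second, so (7) and (8) match in all three parameters.

The bound (5) comes from a statement about arbitrary symmetric states.

**THEOREM 3.** *Let $\omega$ be a permutation invariant state on $\mathcal K^{\otimes N}$, with $\mathcal K$ finite-dimensional and $N\ge8p$. Put $s=S(\omega)-S(\omega^{(N-1)})$. For every $L\ge2$ there is a random one-site state $\nu$, taking finitely many values, such that $\mathbb E\nu=\omega^{(1)}$, $\mathbb ES(\nu)\ge s$ and*
$$\big\|\omega^{(p)}-\mathbb E\,\nu^{\otimes p}\big\|_1\le2000\,p^{3/2}\Big(\frac{\mathbb ES(\nu)-s}L+\frac{e^{5L}}N\Big).\tag{9}$$

Theorem 3 and the upper bounds are proved in Section 3. The lower bounds are proved in Section 4.1.

## 3 Proof

The first lemma compares two states on an observable $T+T^*$ when only $T^*T$, and not $TT^*$, is known to be small. It requires no bound on $\|T\|$.

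**Lemma 1.** *Let $\omega,\tau$ be states on a finite-dimensional space with $I=D(\omega\|\tau)<\infty$. Let $Y=T+T^*$ satisfy $\|Y\|\le1$. Then for $L\ge2$*
$$|\omega(Y)-\tau(Y)|^2\le\frac{8I}L\Big[2\,\omega(Y^2)+\frac{4I}L+e^{2L}\tau(T^*T)\Big].$$

Proof: Put $\psi(u,v)=u\ln(u/v)-u+v$. For $u\ge0$ and $v>0$,
$$(u-v)^2\le2\psi(u,v)\,(u/L+e^Lv).\tag{10}$$
For $u\le e^Lv$ this follows from the Taylor bound $\psi\ge(u-v)^2/(2\max\{u,v\})$. For $u>e^Lv$ it follows from $\psi\ge(L-1)u\ge Lu/2$.

Diagonalize $\omega=\sum_iu_i|e_i\rangle\langle e_i|$ and $\tau=\sum_jv_j|f_j\rangle\langle f_j|$. As in [NS],
$$I=\sum_{i,j}\psi(u_i,v_j)\,|\langle f_j|e_i\rangle|^2,$$
and the overlap vanishes whenever $v_j=0<u_i$. For any operator $A$,
$$\omega(A)-\tau(A)=\sum_{i,j}(u_i-v_j)\langle e_i|A|f_j\rangle\langle f_j|e_i\rangle .$$
Hence (10) and the Cauchy-Schwarz inequality give
$$|\omega(A)-\tau(A)|^2\le2I\big[\omega(AA^*)/L+e^L\tau(A^*A)\big].\tag{11}$$

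We apply this to a bounded substitute for $T$. Let $P$ be the spectral projection of $T^*T$ on $[0,1]$, let $Q=1-P$, and set
$$A=PTP+\big(P+\tfrac12Q\big)YQ,\qquad M=PT^*TP+Q=\min\{T^*T,1\}.$$
Then $A+A^*=Y$ and $A^*A\le2M$. Write $\kappa=\tau(T^*T)$, so that $\tau(M)\le\kappa$. Measuring $M$ and using the variational formula for the classical relative entropy, we get
$$L\,\omega(M)\le I+\ln\tau(e^{LM})\le I+e^L\kappa .$$
Since $AA^*=(Y-A)^*(Y-A)\le2Y^2+4M$, inequality (11) yields
$$|\omega(Y)-\tau(Y)|^2\le4|\omega(A)-\tau(A)|^2\le\frac{8I}L\Big[2\omega(Y^2)+\frac{4I}L+\Big(\frac4L+2L\Big)e^L\kappa\Big].$$
Finally $4/L+2L\le e^L$ for $L\ge2$. $\square$

We shall use the noncommutative little Grothendieck inequality ([Pi]; with this constant, [Haa, Appendix]). If $\Phi$ is a bounded linear map from a $C^*$-algebra to a Hilbert space, then every finite family $(X_k)$ satisfies
$$\sum_k\|\Phi(X_k)\|^2\le\|\Phi\|^2\Big(\Big\|\sum_kX_k^*X_k\Big\|+\Big\|\sum_kX_kX_k^*\Big\|\Big).\tag{12}$$

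**Definition 2.** For a permutation invariant state $\omega$ on at least $2q$ sites, let
$$\delta_q(\omega)=\max_X\ \big(\omega^{(2q)}-\omega^{(q)}\otimes\omega^{(q)}\big)(X\otimes X)\ \ge0,$$
where $X$ runs over the self-adjoint operators on $q$ sites with $\|X\|\le1$.

**Lemma 2.** *Let $\omega$ be a permutation invariant state on $m+1\ge3$ finite-dimensional sites. Put $\nu=\omega^{(1)}$ and $I=D(\omega\|\nu\otimes\omega^{(m)})$. Then for $L\ge2$*
$$\|\omega^{(2)}-\nu^{\otimes2}\|_1\le\frac18\|\omega^{(3)}-\nu^{\otimes3}\|_1+\frac{129\,I}L+e^{2L}\Big(\delta_1(\omega)+\frac1m\Big).$$

Proof: Label the sites $0,\dots,m$. Call $t$ and $t'$ the two-site and three-site distances in the statement, and put $\varepsilon=\delta_1(\omega)+1/m$ and $\tau=\nu\otimes\omega^{(m)}$.

For a one-site operator $X$, let $\bar X$ be the average of its copies on the sites $1,\dots,m$. Define a map into the Hilbert-Schmidt operators by
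$$\Phi(X)=(\bar X-\nu(X))\,(\omega^{(m)})^{1/2}.$$
For self-adjoint $X$, the number $\|\Phi(X)\|^2$ is the variance of $\bar X$, which is at most $\varepsilon\|X\|^2$. Splitting a general $X$ into real and imaginary parts gives $\|\Phi\|^2\le4\varepsilon$.

Choose a self-adjoint $V'$ with $\|V'\|\le1$ and $(\omega^{(2)}-\nu^{\otimes2})(V')=t$, and set
$$V=\tfrac12\big(V'-(\mathrm{id}\otimes\nu)(V')\otimes1\big),\qquad Y=\frac1m\sum_{i=1}^mV_{0i}.$$
Then $\|Y\|\le\|V\|\le1$ and $(\mathrm{id}\otimes\nu)(V)=0$. In particular $\nu^{\otimes3}(V_{01}V_{02})=0$, and so
$$\omega(Y)=t/2,\qquad\tau(Y)=0,\qquad\omega(Y^2)\le1/m+t'.\tag{13}$$

Write $\nu=\sum_a\lambda_a|a\rangle\langle a|$ with $\lambda_1\ge\lambda_2\ge\cdots$, and $V=\sum_{a,b}|a\rangle\langle b|\otimes X_{ab}$. We have $X_{ba}=X_{ab}^*$ and $\nu(X_{ab})=0$. Thus $Y=T+T^*$, where
$$T=\sum_{a<b}|a\rangle\langle b|\otimes\bar X_{ab}+\frac12\sum_a|a\rangle\langle a|\otimes\bar X_{aa}.$$
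Since $\nu$ is diagonal,
$$\tau(T^*T)\le\sum_{a\le b}\lambda_b\|\Phi(X_{ab})\|^2 .$$
The diagonal blocks of $V^2\le1$ give $\sum_aX_{ab}^*X_{ab}\le1$ and $\sum_bX_{ab}X_{ab}^*\le1$. Because $\lambda_b\le\lambda_a$ for $a\le b$, it follows that
$$\sum_{a\le b}\lambda_bX_{ab}^*X_{ab}\le\sum_b\lambda_b=1,\qquad\sum_{a\le b}\lambda_bX_{ab}X_{ab}^*\le\sum_a\lambda_a=1 .$$
Applying (12) to the family $(\sqrt{\lambda_b}\,X_{ab})_{a\le b}$, we find $\tau(T^*T)\le8\varepsilon$.

Lemma 1 and (13) now give
$$t^2\le64\,\frac IL\Big[t'+\frac{2I}L+5e^{2L}\varepsilon\Big].$$
The claim follows from $8\sqrt{xy}\le128x+y/8$. $\square$

The three-site term will be removed by iterating Lemma 2 on blocks of doubling size. For this we need $\delta_q$ to be small on all scales at once.

**Definition 3.** Let $\omega$ and $s$ be as in Theorem 3. For a projective measurement on the first $k<N$ sites, with random outcome $x$, let $\omega_x$ be the conditional state of the other $N-k$ sites. It is permutation invariant. We put
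$$z=\mathbb ES(\omega_x^{(1)})-s,\qquad\Lambda=\{1,2,4,\dots\}\cap[1,N/8].$$

The number $s$ is the conditional entropy of one site given all the others. By strong subadditivity, conditional entropy can only increase when conditioning sites are measured or discarded. Therefore
$$\mathbb E\big[S(\omega_x^{(j)})-S(\omega_x^{(j-1)})\big]\ge s,\qquad1\le j\le N-k.\tag{14}$$
Together with subadditivity, this gives $z\ge0$ and
$$0\le\mathbb ES(\omega_x^{(q)})-qs\le qz,\qquad 1\le q\le N-k.\tag{15}$$

**Lemma 3.** *For every $\eta>0$ there is a projective measurement on $k<N/4$ sites such that*
$$\mathbb E\,\delta_q(\omega_x)\le2q^{3/2}\Big(\eta z+\frac4{\eta N}\Big)\qquad\text{for all }q\in\Lambda .$$

Proof: To each measurement on $0\le k\le N/2$ sites associate
$$\phi=\sum_{q\in\Lambda}\frac{\mathbb ES(\omega_x^{(q)})-qs}{2q^2}.$$
By (15), $0\le\phi\le z$. Let $a=4/(\eta^2N)$, and choose $k$ and the measurement so as to maximize
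$$\frac1{\phi+a}-\eta^2k .$$
The maximum exists, since the projective measurements on a finite-dimensional space form a compact set on which $\phi$ is continuous. It is positive, as the case $k=0$ shows. Hence $k<1/(a\eta^2)=N/4$.

Fix $q\in\Lambda$. Given $x$, measure on the next $q$ sites an operator $X_x$ that attains $\delta_q(\omega_x)$, and call $y\in[-1,1]$ the eigenvalue found. The pair $(x,y)$ is the outcome of a projective measurement on $k+q\le N/2$ sites. Let $\phi'$ be its value of $\phi$. We have
$$\mathbb E\,\delta_q(\omega_x)=\mathbb E\big[y\,(\omega_{xy}^{(q)}-\omega_x^{(q)})(X_x)\big]\le\mathbb E\|\omega_{xy}^{(q)}-\omega_x^{(q)}\|_1 .$$
Averaging a marginal of $\omega_{xy}$ over $y$ returns the same marginal of $\omega_x$. By concavity of $S$, no term of $\phi$ increases in passing to $\phi'$. The term of index $q$ decreases by $\mathbb ED(\omega_{xy}^{(q)}\|\omega_x^{(q)})/(2q^2)$. By Pinsker's inequality,
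$$\phi-\phi'\ge\frac{(\mathbb E\,\delta_q(\omega_x))^2}{4q^2}.$$
On the other hand, maximality gives $(\phi'+a)^{-1}-(\phi+a)^{-1}\le\eta^2q$, whence
$$\phi-\phi'\le\eta^2q\,(z+a)^2 .$$
Comparing the last two displays proves the lemma. $\square$

**Proof of THEOREM 3.** Take the measurement of Lemma 3 with $\eta=e^{-2L}/L$, and let $\nu=\omega_x^{(1)}$. Then $\mathbb E\nu=\omega^{(1)}$ and $\mathbb ES(\nu)-s=z\ge0$. For powers of two $q\le N/4$ put
$$t_q=\mathbb E\|\omega_x^{(2q)}-\omega_x^{(q)}\otimes\omega_x^{(q)}\|_1,\qquad w_q=\mathbb E\|\omega_x^{(q)}-\nu^{\otimes q}\|_1 .$$

Let $q\in\Lambda$. Group the unmeasured sites into $m+1=\lfloor(N-k)/q\rfloor$ blocks of size $q$ and discard the rest. Then $m\ge N/(2q)\ge4$. We apply Lemma 2 to $\omega_x$, with blocks in the role of sites, and average over $x$. By (14) and (15), the entropy term satisfies
$$\mathbb EI=\mathbb E\big[S(\omega_x^{(q)})+S(\omega_x^{(mq)})-S(\omega_x^{(mq+q)})\big]\le qz .$$
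The three-block distance is at most
$$\|\omega_x^{(3q)}-\omega_x^{(2q)}\otimes\omega_x^{(q)}\|_1+\|\omega_x^{(2q)}-\omega_x^{(q)}\otimes\omega_x^{(q)}\|_1 .$$
Both differences are partial traces of $\omega_x^{(4q)}-\omega_x^{(2q)}\otimes\omega_x^{(2q)}$, so the mean of this sum is at most $2t_{2q}$. With Lemma 3 we arrive at
$$t_q\le\frac14t_{2q}+q^{3/2}B,\qquad B=\frac{131\,z}L+\frac{9Le^{4L}}N .$$

Iterate up to the first $J$ with $2^Jq>N/8$, and there use $t_{2^Jq}\le2$. Since $4^{-J}\le8q/N$,
$$t_q\le q^{3/2}B\sum_{j\ge0}2^{-j/2}+\frac{16q}N\le4q^{3/2}B .$$
Now $w_1=0$ and $w_{2q}\le t_q+2w_q$, so $w_q\le5q^{3/2}B$ by induction. Take the power of two with $p\le q<2p$ and trace out $q-p$ sites. As $\mathbb E\omega_x^{(p)}=\omega^{(p)}$, the left side of (9) is at most $15p^{3/2}B$, which implies (9). $\square$

**Proof of THEOREM 1 (upper bound).** Let $N\ge8p$ and $\omega=\omega_N$. Use (3) at size $N$ with $\tau=\omega$, and at size $N-1$ with $\tau=\omega^{(N-1)}$. The energy per site is the same in the two cases, so
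$$\ln Z_N-\ln Z_{N-1}\le\beta\,\omega^{(p)}(W)+s+\omega^{(1)}(\ln\rho).$$
Theorem 3 with $L=2+2000p^{3/2}\beta$ gives
$$\beta\,\omega^{(p)}(W)\le\beta\,\mathbb E\nu^{\otimes p}(W)+\mathbb ES(\nu)-s+\frac{Le^{5L}}N .$$
The terms in $s$ cancel. Moreover $\mathbb ES(\nu)+\omega^{(1)}(\ln\rho)=-\mathbb ED(\nu\|\rho)$, because $\mathbb E\nu=\omega^{(1)}$. By the definition of $\alpha$,
$$R_N-R_{N-1}\le e^{6L}/N.\tag{16}$$
For $N<8p$ we have $R_N\le16p\beta$. Summing (16), we obtain $R_N\le16p\beta+e^{6L}\ln N$ for all $N\ge p$. This is (5), with $C_p=O(p^{3/2})$. $\square$

**Proof of THEOREM 2 (upper bound).** Let $(\sigma_1,\dots,\sigma_N)$ have law $\omega=\omega_N$. Let $\nu_k$ be the conditional law of $\sigma_k$ given $\sigma_1,\dots,\sigma_{k-1}$, and set
$$\gamma_k=\beta\,\omega^{(p)}(W)-\mathbb ED(\nu_k\|\rho)-\alpha .$$
Then $\gamma_1\le2\beta$, and $R_N=\sum_{k=1}^N\gamma_k$ by (3) and the chain rule.

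Let $\pi_{k,j}$ be the law of $(\sigma_k,\dots,\sigma_{k+j})$ under the same conditioning. All its one-site marginals equal $\nu_k$, so the chain rule also gives
$$\mathbb ED\big(\pi_{k,j}\,\|\,\nu_k^{\otimes(j+1)}\big)=\sum_{i=1}^j(\gamma_k-\gamma_{k+i}).$$
The case $j=1$ shows that $\gamma_k$ is nonincreasing. For $k+r\le N$, we use $\nu_k$ as a trial state in (2) and apply Pinsker's inequality:
$$\gamma_k\le\beta\,\mathbb E\|\pi_{k,r}-\nu_k^{\otimes p}\|_1\le\beta\sqrt{2r(\gamma_k-\gamma_{k+r})}.$$
As long as $\gamma_{k+r}>0$, this implies
$$\frac1{\gamma_{k+r}}-\frac1{\gamma_k}\ge\frac{\gamma_k-\gamma_{k+r}}{\gamma_k^2}\ge\frac1{2r\beta^2}.$$
Consequently $\gamma_{1+jr}\le2r\beta^2/(r\beta+j)$ whenever $1+jr\le N$. Summing over groups of $r$ consecutive indices,
$$R_N\le\sum_{0\le j\le N/r}\frac{2r^2\beta^2}{r\beta+j},$$
and comparison with an integral gives (7). $\square$

**Remark 2.** In the last proof, for $N>p$, the trial state $\omega^{(N-1)}$ gives $R_{N-1}\ge R_N-\gamma_N$. We also have $\gamma_N\le R_N/N$ and $\gamma_N\le4r^2\beta^2/N$. Thus classical models satisfy
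$$\alpha_N\le\alpha_{N-1},\qquad R_N-R_{N-1}\le4r^2\beta^2/N.\tag{17}$$
The first of these is a form of Han's inequality [Han].

## 4 Applications

We first return to the comparison between a system and its parts.

**Corollary 1.** *For $N=N_1+N_2$ with $N_1,N_2\ge p$, every quantum model satisfies*
$$D(\omega_N\|\omega_{N_1}\otimes\omega_{N_2})\le2e^{C_p(1+\beta)}\ln N .$$
*For classical models the bound is twice the right side of (7). For $\beta\ge\beta_0$, the quantity*
$$\liminf_{n\to\infty}\frac{D(\omega_{2n}\|\omega_n\otimes\omega_n)}{\ln n}$$
*is at least $ce^{c\beta}$ for some quantum model, and at least $cr^2\beta^2$ for some classical model.*

Proof: The upper bounds follow from (4) and $R_N\ge0$. For equal halves, (4) equals $R_n-(R_{2n}-R_n)$. By (16) and (17), $R_{2n}-R_n$ is bounded above uniformly in $n$. Now use (6) and (8). $\square$

**Corollary 2.** *Fix $p$ and $0<\epsilon<c/2$. Let $N_\epsilon(\beta)$ be the least size from which on $|f_N-f|\le\epsilon$ holds for all models of a given kind. As $\beta\to\infty$,*
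$$N_\epsilon(\beta)\asymp\beta\quad\text{(classical)},\qquad\ln N_\epsilon(\beta)\asymp\beta\quad\text{(quantum)}.$$

Proof: Insert $|f_N-f|=R_N/(\beta N)$ in (5)–(8). $\square$

**Corollary 3.** *The bound (5) remains true when $\mathcal K$ is separable and infinite-dimensional, $\|W\|\le1$, and $\rho=e^{-h}$ has trace one for a self-adjoint $h$.*

Proof: Compress $h$ and $W$ to the span of the first $n$ eigenvectors of $h$ at each site. Normalizing the compressed $\rho$ shifts both quantities in (2) by the same constant, so (5) applies without this normalization. The compressed supremum in (2) is at most $\alpha$. The finite linear combinations of product eigenvectors form a core for $\sum_ih_i+\beta H_N$. By the min-max principle and monotone convergence, the compressed partition functions therefore increase to $Z_N$. $\square$

**Corollary 4.** *Let $\omega$ be a permutation invariant state of $N\ge p$ finite-dimensional quantum spins, and let $I$ be the mutual information between one site and all the others. There is a random one-site state $\nu$ such that, with $C$ universal,*
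$$\|\omega^{(p)}-\mathbb E\nu^{\otimes p}\|_1\le Cp^{3/2}\Big(\frac I{\ln N}+\frac1{\sqrt N}\Big).$$

Proof: By concavity, $\mathbb ES(\nu)-s\le S(\omega^{(1)})-s=I$ in Theorem 3. Take $L=(\ln N)/10$. If $L<2$ or $N<8p$, the claim is trivial for $C$ large. $\square$

Here $\ln N$ cannot be replaced by a function of faster growth. The antisymmetric state of $N$ spins of dimension $N$ has $I=2\ln N$. A transposition has mean $-1$ in this state, and nonnegative mean in every $\nu^{\otimes2}$.

### 4.1 Examples

Both lower bounds use the entropy carried by the direction of a broken symmetry.

**Lemma 4.** *Suppose that $O(d)$, $d\ge2$, acts on the single site and leaves $\rho$ and $W$ invariant. Let $\nu$ attain the supremum in (2), and let $\nu_O$ be its image under $O\in O(d)$. Suppose that a fixed, possibly randomized, one-site measurement has an outcome $\xi\in\mathbb R^d$ with $\mathbb E\xi=Oe_1$ and $\mathbb E|\xi|^2\le v$ in each state $\nu_O$. Then*
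$$R_N\ge\frac{d-1}2\ln\frac N{8v}.$$

Proof: Let $O$ be Haar distributed, $\theta=Oe_1$ and $\tau=\mathbb E\nu_O^{\otimes N}$. By (3),
$$R_N\ge ND(\nu\|\rho)-D(\tau\|\rho^{\otimes N})=\mathbb ED(\nu_O^{\otimes N}\|\tau).$$
Measure every site and let $\bar\xi$ be the average outcome. By data processing, $R_N$ is at least the mutual information $I(\theta;\bar\xi)$. Moreover $\mathbb E|\bar\xi-\theta|\le\varepsilon:=\sqrt{v/N}$.

For every $w\in\mathbb R^d$ we have $\mathbb P(|\theta-w|\le t)\le t^{d-1}$. Indeed, this cap lies on the boundary of a convex subset of a ball of radius $t$, and surface area is monotone on convex sets. With $\lambda=(d-1)/\varepsilon$, it follows that
$$\mathbb Ee^{-\lambda|\theta-w|}\le(d-1)!\,\lambda^{-(d-1)}\le\varepsilon^{d-1}.$$
The variational formula for relative entropy, with test function $-\lambda|\theta-\bar\xi|$, gives $I(\theta;\bar\xi)\ge(d-1)(\ln(1/\varepsilon)-1)$. We conclude because $e^2<8$. $\square$

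In both examples $\beta$ exceeds a large universal constant.

**1. The quantum interchange model: proof of (6).**

Let $d=\lfloor e^{\beta/6}\rfloor$, let $\mathcal K=\mathbb C^{d+1}$ have basis $e_0,\dots,e_d$, and let $\rho$ be maximally mixed. Let $W$ be the average of the transpositions of $p$ sites. This ferromagnet is known to order at $\beta$ of order $\ln d$ [Bj, BFU], which suggests the choice of $d$. We need only the following estimates.

We have
$$\alpha+\ln(d+1)=\max_\nu\big[\beta\operatorname{Tr}\nu^2+S(\nu)\big].$$
Pure states show that the maximum is at least $\beta$. As $\operatorname{Tr}\nu^2$ is at most the largest eigenvalue of $\nu$, the maximum is at most $\ln(e^\beta+d)\le\beta+d^{-5}$. On the symmetric subspace $H_N=-N$. Hence, for $N\le d^5$,
$$R_N\ge\ln\binom{N+d}d-1 .$$
If $N\le\sqrt d$, the binomial coefficient is at least $(d/N)^N\ge d^{N/2}$. If $N\ge\sqrt d$, it is at least $\binom{N+k}k\ge N^{k/2}$, with $k=\lfloor d^{1/4}\rfloor$. This proves (6) for $N\le d^5$.

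For larger $N$, let $\nu$ be a maximizer, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then
$$\lambda_1\ge\operatorname{Tr}\nu^2\ge1-\frac{\ln(d+1)}\beta\ge\frac34,$$
so $\lambda_1-\lambda_2\ge1/2$. By unitary invariance we may take the first two eigenvectors to be $(e_0\pm e_1)/\sqrt2$. Let $O(d)$ act on the span of $e_1,\dots,e_d$. In the state $\nu_O$, the observable $|e_0\rangle\langle e_a|+|e_a\rangle\langle e_0|$ has mean $(\lambda_1-\lambda_2)(Oe_1)_a$.

Choose $a\in\{1,\dots,d\}$ uniformly, measure this observable with outcome $y$, and put $\xi=d\,y\,e_a/(\lambda_1-\lambda_2)$. Lemma 4 applies with $v=4d^2$. For $N\ge d^5$ it gives
$$R_N\ge\frac{d-1}2\ln\frac N{32d^2}\ge\frac{d-1}4\ln N .$$
This completes the proof of Theorem 1. $\square$

**2. A vector Curie-Weiss model with saturated interaction: proof of (8).**

Put $\ell=\binom p2$, $d=\lceil\beta^2\ell\rceil$ and $b=\sqrt{d/\ell}$, so that $\beta\le b\le\beta+1$. Let $\rho$ be the standard Gaussian measure on $\mathbb R^d$, and set
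$$W=\varphi(F),\qquad F(\sigma)=\frac1{\sqrt{d\ell}}\sum_{i<j\le p}\sigma_i\cdot\sigma_j,\qquad\varphi(t)=\max\{-1,\min\{t,1\}\}.$$
The supremum in (2) is attained, since $W$ is bounded and continuous and the sublevel sets of $D(\cdot\|\rho)$ are weakly compact. A maximizer has $D(\nu\|\rho)\le2\beta$. We show that it is magnetized.

Let $\nu$ be any state with $K=D(\nu\|\rho)\le2\beta$, and let $\mu$ be its mean. By Talagrand's transport inequality [Ta], $\nu$ is the law of $G+U$, where $G$ has law $\rho$ and $\mathbb E|U|^2\le2K$. With independent copies $(G_i,U_i)$,
$$F(G+U)=F(G)+F(U)+F_1,\qquad F_1=\frac1{\sqrt{d\ell}}\sum_{i\ne j}G_i\cdot U_j .$$
For $i\ne k$, the product $(G_i\cdot U_j)(G_k\cdot U_l)$ has mean zero unless $j=k$ and $l=i$. Hence
$$d\ell\,\mathbb EF_1^2=\sum_i\mathbb E\Big|\sum_{j\ne i}U_j\Big|^2+\sum_{i\ne k}\mathbb E(G_i\cdot U_k)(G_k\cdot U_i)\le2K(pr^2+pr),$$
which gives $\mathbb EF_1^2\le16/\beta$.

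Also $\mathbb EF(U)=|\mu|^2/b$ and $\mathbb E|F(U)|\le2K/b$. So the positive part of $F(U)$ has mean at most $(K+|\mu|^2/2)/b$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$\beta\nu^{\otimes p}(W)-K\le\beta\rho^{\otimes p}(W)+4\sqrt\beta+\tfrac12|\mu|^2.\tag{18}$$

Next take as trial state the translate of $\rho$ by a fixed vector $U$ with $|U|^2=b/2$. It has $K=b/4$ and $F(U)=1/2$, and the bound on $F_1$ still holds. Therefore
$$\alpha\ge\beta\rho^{\otimes p}(W)+\frac\beta2\,\mathbb P\big(-1\le F(G)\le\tfrac12\big)-4\sqrt\beta-\frac b4.\tag{19}$$
The variable $F(G)$ is a normalized sum of $d$ independent copies of a centered Gaussian quadratic form of variance one. Such a form has fourth moment at most $15$. The standard normal measure of $[-1,1/2]$ exceeds $0.532$. By the Berry-Esseen theorem, the probability in (19) is at least $0.53$ for large $\beta$, uniformly in $p$.

Comparing (18) and (19), every maximizer satisfies
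$$\tfrac12|\mu|^2\ge0.015\,\beta-8\sqrt\beta-\tfrac14\ge\beta/100 .$$
Rotate a maximizer so that $\mu=|\mu|e_1$, and take $\xi=\sigma/|\mu|$. We have $\mathbb E|\sigma|^2\le2d+8\beta\le3d$ and $r^2\beta^2/4+1\le d\le2r^2\beta^2$. Lemma 4 thus applies with $v=300r^2\beta$. For $N\ge N_0=\lceil10^4r^2\beta\rceil$ it gives
$$R_N\ge\frac{r^2\beta^2}8\ln\frac N{2400\,r^2\beta},$$
which implies (8). For $p\le N<N_0$, (17) gives $R_N\ge NR_{N_0}/N_0\ge c\beta N$, and (8) follows from $\ln(1+x)\le x$. This completes the proof of Theorem 2. $\square$

**Remark 3.** The proofs need a permutation invariant Boltzmann-Gibbs state, so they do not cover the quenched random field and Hopfield models of [BCG]. Quantum traces are taken over the full tensor product, without Bose or Fermi statistics. The exponents in (5) and (6) are both linear in $\beta$, but we have not determined the best slope or its dependence on $p$.
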